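# A short convergence proof for free-steering relaxation with B-function costs and linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel proved that dual coordinate ascent with inexact linesearches, applied to minimizing a B-function under feasible linear inequalities, produces primal iterates that converge to the solution, provided that the method can be started and each coordinate is relaxed infinitely often. We give a short proof of the whole theorem, including its dual assertions. One inequality for Jensen differences replaces the analysis of directional derivatives, and one Lyapunov function replaces the analysis of residuals and exit times. The proof also shows that the multipliers of inactive constraints vanish after finitely many steps, and that the theorem's derivative bounds for polyhedral domains are unnecessary.

**Key words.** Convex programming, dual coordinate ascent, free-steering control, B-functions, Lyapunov functions.

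## 1 Introduction

This paper concerns the problem

$$\text{minimize}\quad f(x), \tag{1.1a}$$

$$\text{subject to}\quad Ax\le b, \tag{1.1b}$$

with $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and a strictly convex cost $f:\mathbb R^n\to(-\infty,\infty]$ that need not be smooth. Quadratic programming and entropy maximization are the standard examples. A relaxation method improves the dual objective by changing one multiplier at a time, as in the algorithms of Hildreth [Hil57] and Bregman [Bre67].

The classical convergence results restrict the order of relaxation. Almost cyclic or greedy orders are the usual hypotheses, both for Bregman functions [Bre67, CeL81] and for cofinite costs [TsB91]. A *free-steering* order only has to visit each coordinate infinitely often. Such orders were treated for separable network problems in [BHT87], and for (1.1) by Kiwiel [Kiw94, Thm 3.12], whose costs form the class of B-functions. His proof takes eleven lemmas, two of them imported from [TsB91]. We know of no other proof at this level of generality.

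We derive Kiwiel's theorem from four short lemmas, using no earlier result on Bregman distances or relaxation methods. The main observation is as follows. Near any point $z$, the residual of a constraint that is not tight at $z$ can change only by a small fraction of its value. The linesearch demands a change by a fixed fraction unless the multiplier ends at zero. Hence each step taken near $z$ certifies exact feasibility and complementarity of $z$ in the relaxed coordinate. This yields a Lyapunov function for the iterates, and it also identifies their limit.

Several ingredients have earlier sources. From [Kiw94] we take the ascent identity, the idea of working near a limit point while charging slack constraints to the dual ascent, and the reflection used for polyhedral domains. Our use of Jensen differences is in the spirit of Solodov and Svaiter [SoS00], who deduced the convergence consistency axiom for Bregman functions from the other axioms; see also [BBC03]. Pauwels [Pau23, Prop. 2] proved the polyhedral limit property needed in Theorem 3.5(b) for Legendre functions continuous on a closed domain. Finite vanishing of inactive multipliers is familiar for Hildreth's method with cyclic control (cf. [IDP90]), and trapping a sequence in a level set of a Lyapunov function is a standard device.

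We describe the method in §2 and prove the theorem in §3. In §4 we compare the two proofs and treat a variant of the hypotheses. The Appendix recalls why the linesearch can be carried out.

For a convex function $f$, we write $C_f=\{x:f(x)<\infty\}$, and $C_{\partial f}$ and $\operatorname{im}\partial f$ for the domain and range of its subdifferential. The $i$th unit vector of $\mathbb R^m$ is $e^i$, and

$$r(x)=Ax-b,\qquad X=\{x\in C_f:r(x)\le0\},\qquad P=\mathbb R^m_+.$$

## 2 B-functions and the algorithm

For $x\in C_f$ and $y\in C_{\partial f}$, let $D_f^\flat(x,y)$ and $D_f^\sharp(x,y)$ be, respectively, the infimum and the supremum of

$$f(x)-f(y)-\langle g,x-y\rangle\quad\text{over } g\in\partial f(y).$$

**Definition 2.1** ([Kiw94]). A closed proper convex function $f$ is a *B-function* if it has the following properties.

- (a) It is strictly convex on $C_f$.
- (b) Its restriction to $C_f$ is continuous.
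- (c) All the sets $\mathcal L(x,\alpha)=\{y\in C_{\partial f}:D_f^\flat(x,y)\le\alpha\}$, with $x\in C_f$ and $\alpha\in\mathbb R$, are bounded.
- (d) Whenever a sequence $\{y^k\}$ in such a set $\mathcal L(x,\alpha)$ tends to a point $y\in C_f\setminus\{x\}$, one has $D_f^\sharp(y,y^k)\to0$.

**Assumption 2.2.** The cost $f$ is a B-function, $X\ne\emptyset$, and $P$ meets the set $Q=\{p:-A^Tp\in\operatorname{im}\partial f\}$.

The dual problem is to maximize over $P$ the function

$$q(p)=\inf_x\{f(x)+\langle p,r(x)\rangle\}.$$

As an infimum of affine functions, $q$ is concave and upper semicontinuous. Its definition gives weak duality: $\sup_Pq\le\inf_Xf$. The infimum defining $q(p)$ is attained exactly when $p\in Q$, and then at a single point $x(p)$, by strict convexity.

**Algorithm 2.3.**

*Step 0 (Start).* Choose $p^1\in P\cap Q$, $\omega_{\min}\in(0,1)$, $\omega_{\max}\in[1,2)$ and $\kappa_D\in(0,1]$. Let $k=1$.

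*Step 1 (Choice of a coordinate).* Pick $i_k\in\{1,\dots,m\}$. Put $x^k=x(p^k)$, $g^k=-A^Tp^k$, $u_k=r_{i_k}(x^k)$ and

$$D_k(x)=f(x)-f(x^k)-\langle g^k,x-x^k\rangle .$$

*Step 2 (Trivial step).* If $u_k=0$, or if $u_k<0$ and $p^k_{i_k}=0$, take $t_k=0$ and skip Step 3.

*Step 3 (Linesearch).* Find $t_k$ for which $p^{k+1}=p^k+t_ke^{i_k}$ lies in $P\cap Q$ and, with $x^{k+1}=x(p^{k+1})$ and $\omega_k=1-r_{i_k}(x^{k+1})/u_k$, the step is either

- *regular*: $\omega_{\min}\le\omega_k\le\omega_{\max}$, or
- *truncated*: $0\le\omega_k<\omega_{\min}$, $u_k<0$ and $t_k=-p^k_{i_k}$.

Require in addition that

$$q(p^{k+1})-q(p^k)\ge\kappa_DD_k(x^{k+1})\quad\text{if }\omega_k>1. \tag{2.1}$$

*Step 4 (Update).* Set $p^{k+1}=p^k+t_ke^{i_k}$, replace $k$ by $k+1$ and return to Step 1.

This is Algorithm 2.10 of [Kiw94], with the partial derivatives of $q$ written as residuals. The two forms agree because $r(x(p))$ is a supergradient of $q$ at $p$. The order of relaxation is subject only to the next condition.

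**Assumption 2.4.** For each $i\in\{1,\dots,m\}$, the set $\{k:i_k=i\}$ is infinite.

## 3 Convergence

Fix a run of Algorithm 2.3 under Assumptions 2.2 and 2.4, and put

$$v_k=r_{i_k}(x^{k+1}),\qquad \Delta_k=q(p^{k+1})-q(p^k),\qquad \theta=1-\omega_{\min}\in(0,1).$$

Since $q(p^k)=f(x^k)+\langle p^k,r(x^k)\rangle$, we have, for $x\in C_f$,

$$D_k(x)=f(x)+\langle p^k,r(x)\rangle-q(p^k)\ge0,\qquad D_k(x^k)=0, \tag{3.1}$$

and therefore

$$D_{k+1}(x)=D_k(x)+t_kr_{i_k}(x)-\Delta_k. \tag{3.2}$$

Also $D_f^\flat(x,x^k)\le D_k(x)\le D_f^\sharp(x,x^k)$, because $g^k\in\partial f(x^k)$.

The functions $f$ and $D_k$ differ by an affine function, so they have the same Jensen differences. As $D_k\ge0$, it follows that for $x,y\in C_f$ and $\lambda\in(0,1)$,

$$(1-\lambda)f(x)+\lambda f(y)-f\big((1-\lambda)x+\lambda y\big)\le(1-\lambda)D_k(x)+\lambda D_k(y). \tag{3.3}$$

**Lemma 3.1.** *For all $k$, $\Delta_k\ge t_kv_k$ and $\Delta_k\ge\kappa_DD_k(x^{k+1})\ge0$.*

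*Proof.* Taking $x=x^{k+1}$ and then $x=x^k$ in (3.2) gives

$$t_kv_k+D_k(x^{k+1})=\Delta_k\le t_ku_k .$$

This proves the first claim, and also the second if $t_kv_k\ge0$. Trivial and truncated steps have $t_kv_k\ge0$. In a regular step, $\omega_kt_ku_k=t_k(u_k-v_k)\ge0$, so $t_ku_k\ge0$. Thus $t_kv_k=(1-\omega_k)t_ku_k$ can be negative only if $\omega_k>1$, and then (2.1) applies. ∎

By Lemma 3.1 and weak duality, $q(p^k)$ increases to a finite limit $q_\infty$. For every $x\in X$ and all $k$, (3.1) now yields

$$D_k(x)\le\alpha_x:=f(x)-q(p^1),\qquad\text{so that}\qquad x^k\in\mathcal L(x,\alpha_x). \tag{3.4}$$

**Lemma 3.2.** *The closure $K$ of $\{x^k:k\ge1\}$ is a compact subset of $C_f$.*

*Proof.* Fix $x\in X$. By (3.4) and Definition 2.1(c), $\{x^k\}$ is bounded. Definition 2.1(b) then provides $\lambda\in(0,1)$ such that $f(x+\lambda(x^k-x))\le f(x)+1$ for all $k$. With $y=x^k$, (3.3) gives

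$$\lambda\,[f(x^k)-f(x)]\le1+\alpha_x .$$

So all the iterates lie in one level set of $f$. This set is closed and contained in $C_f$. ∎

The next lemma makes precise the observation of §1.

**Lemma 3.3.** *Each $z\in\mathbb R^n$ has an open neighborhood $U$ with the following property. If $x^k,x^{k+1}\in U$ and $i=i_k$, then*

$$r_i(z)\le0,\qquad p_i^{k+1}r_i(z)=0,\qquad t_kr_i(z)\le\Delta_k/\theta .$$

*Proof.* Since $\theta<1$, we can choose $U$ so that, for each $j$ with $r_j(z)\ne0$, the function $r_j$ has no zero in $U$ and

$$r_j(y)/r_j(x)>\theta\qquad\text{for all }x,y\in U. \tag{3.5}$$

If $r_i(z)=0$, the claims reduce to $\Delta_k\ge0$. Otherwise (3.5) shows that $u_k$ has the sign of $r_i(z)$ and that $1-v_k/u_k<\omega_{\min}$. The step is therefore trivial or truncated. In both cases $u_k<0$, $p_i^{k+1}=0$ and $t_k\le0$. Hence $r_i(z)<0$, and (3.5) gives $v_k<\theta r_i(z)$. By Lemma 3.1, $\theta t_kr_i(z)\le t_kv_k\le\Delta_k$. ∎

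**Lemma 3.4.** *If $z\in K$ and $\liminf_kD_k(z)=0$, then $D_k(z)\to0$ and $x^k\to z$.*

*Proof.* Let $\gamma=\min\{\kappa_D,\theta\}$ and define

$$V_k=D_k(z)+\frac{q_\infty-q(p^k)}{\gamma},\qquad J(y)=f(y)+f(z)-2f\Big(\frac{y+z}2\Big).$$

By (3.3), $J(y)\le D_k(z)+D_k(y)$ on $C_f$. Since $D_k(x^k)=0$ and $D_k(x^{k+1})\le\Delta_k/\kappa_D$, we get

$$J(x^k)\le V_k,\qquad J(x^{k+1})\le V_k. \tag{3.6}$$

Take $U$ from Lemma 3.3. By Definition 2.1(a,b), $J$ is continuous on $K$ and positive except at $z$. So there is $\delta>0$ with $J\ge\delta$ on the compact set $K\setminus U$. If $V_k<\delta$, then (3.6) puts $x^k$ and $x^{k+1}$ in $U$, and (3.2) and Lemma 3.3 give

$$V_{k+1}-V_k=t_kr_{i_k}(z)-\Delta_k-\Delta_k/\gamma\le0 .$$

Thus $\{V_k\}$ is nonincreasing once it falls below $\delta$. As $\liminf_kV_k=0$, we conclude that $V_k\to0$, and so $D_k(z)\to0$. By (3.6), $J$ vanishes at every limit point of $\{x^k\}$. Hence $x^k\to z$. ∎

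These lemmas suffice for the main theorem.

**Theorem 3.5.** *Under Assumptions 2.2 and 2.4, every run of Algorithm 2.3 has the following properties.*

*(a) The sequence $\{x^k\}$ converges, and its limit $x^*$ is the only solution of (1.1). For all large $k$, $p_i^k=0$ for every $i$ with $r_i(x^*)<0$.*

*(b) One has $q(p^k)\uparrow\sup_Pq=\min_Xf$ in each of the following cases:*

- *(i) $X\ne\{x^*\}$;*
- *(ii) $D_f^\sharp(y,y^k)\to0$ whenever $\{y^k\}\subset C_{\partial f}$ and $y^k\to y\in C_f$;*
- *(iii) $\operatorname{cl}C_f$ is polyhedral.*

*(c) Any limit point of $\{p^k\}$ maximizes $q$ over $P$. If $A\check x<b$ for some $\check x\in C_f$, then $\{p^k\}$ is bounded and $q(p^k)\uparrow\max_Pq=\min_Xf$.*

This contains [Kiw94, Thm 3.12]. Each of conditions (iii) and (iv) there consists of our condition (iii) together with a local bound on subgradients or directional derivatives.

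*Proof.* (a) Suppose that some limit point $z$ of $\{x^k\}$ satisfies $X\ne\{z\}$, and choose $x\in X\setminus\{z\}$. By Lemma 3.2, $z\in C_f$. By (3.4) and Definition 2.1(d), $D_k(z)\to0$ along a subsequence. Lemma 3.4 then gives $x^k\to z$ and $D_k(z)\to0$. If there is no such limit point, then $X$ is a single point, and the bounded sequence $\{x^k\}$ converges to it. In both cases $x^k$ tends to some $z\in C_f$, and

$$X=\{z\}\qquad\text{or}\qquad D_k(z)\to0. \tag{3.7}$$

From some iteration on, Lemma 3.3 applies at $z$ to every step. Each coordinate $i$ is relaxed after that iteration, so $r_i(z)\le0$ for all $i$, that is, $z\in X$. Each such relaxation leaves $p_ir_i(z)=0$, and steps in other coordinates do not change $p_i$. Hence, by (3.1), for all large $k$,

$$p_i^kr_i(z)=0\ \text{ for all } i,\qquad f(z)-q(p^k)=D_k(z). \tag{3.8}$$

By (3.7) and (3.8), either $z$ is the only feasible point, or $q(p^k)\to f(z)$ and $z$ is optimal by weak duality. So $x^*=z$ solves (1.1), and strict convexity gives uniqueness.

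(b) By (3.8) and weak duality, it suffices to show that $D_k(x^*)\to0$. In case (i) this is (3.7). In case (ii) it follows from $D_k(x^*)\le D_f^\sharp(x^*,x^k)$.

In case (iii), let $y^k=2x^k-x^*$, so that $y^k\to x^*$. Describe $\operatorname{cl}C_f$ by finitely many linear inequalities. Those that are tight at $x^*$ hold at $y^k$ because they hold at $x^k$, and the others hold at $y^k$ for large $k$. Next, $f\le f(x^*)+1$ on $B\cap C_f$ for some open ball $B$ about $x^*$. Since $f$ is closed, this bound extends to $B\cap\operatorname{cl}C_f$. Hence $y^k\in C_f$ for large $k$, and continuity of $f$ on $C_f$ gives

$$0\le D_k(x^*)\le D_k(x^*)+D_k(y^k)=f(x^*)+f(y^k)-2f(x^k)\to0 .$$

(c) Let $p^k\to\bar p$ along a subsequence, so that $\bar p\in P$. Along this subsequence $g^k$ is bounded, and so

$$D_k(x^*)=f(x^*)-f(x^k)-\langle g^k,x^*-x^k\rangle\to0 .$$

Thus $q_\infty=f(x^*)$ by (3.8). Upper semicontinuity gives $q(\bar p)\ge f(x^*)$, and weak duality shows that $q(\bar p)=\max_Pq=\min_Xf=q_\infty$.

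Finally, if $A\check x<b$ and $\check x\in C_f$, then (3.1) gives $\langle p^k,b-A\check x\rangle\le f(\check x)-q(p^1)$. As $p^k\ge0$, the sequence $\{p^k\}$ is bounded. It therefore has a limit point, and the preceding paragraph applies. ∎

## 4 Additional remarks

The argument is simpler than that of [Kiw94, §3] in three respects.

First, Lemmas 3.1–3.3, 3.6 and 3.7 of that paper pass from Bregman distances to Euclidean ones through directional derivatives and the semicontinuity results of [TsB91]. Here inequality (3.3) does this work.

Second, Lemmas 3.8, 3.9 and 3.11 there establish asymptotic complementarity by estimating residuals and projected gradients. Our Lemma 3.3 reads exact complementarity directly from the stepsize rule, without taking limits.

Third, Lemma 3.10 there argues by contradiction with a sequence of exit times from a ball. It splits the intervening iterations into three classes, bounds the resulting sums, and repeats the argument when $X$ is a single point. Our Lemma 3.4 needs only the one-step implication $V_k<\delta\Rightarrow V_{k+1}\le V_k$.

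Condition (d) of Definition 2.1 was used just once, to verify the hypothesis of Lemma 3.4. It is therefore easy to exchange it for the regularity condition of [Kiw94, §6].

**Remark 4.1.** Replace condition (d) by the existence of a point $x\in X$ in the relative interior of $C_f$, and keep all the other assumptions. Then parts (a) and (c) of Theorem 3.5 still hold, and $q(p^k)\uparrow\min_Xf$.

Indeed, let $z\in K$ be a limit point, and consider a subsequence along which $d^k=x^k-z\to0$. For fixed $M>0$, eventually $x+Md^k\in C_f$, and by (3.4),

$$0\le D_k(x+Md^k)\le\alpha_x+f(x+Md^k)-f(x)-M\langle g^k,d^k\rangle .$$

Hence $\limsup\langle g^k,d^k\rangle\le\alpha_x/M$ for every $M>0$. It follows that the nonnegative quantity $D_k(z)=f(z)-f(x^k)+\langle g^k,d^k\rangle$ tends to zero along the subsequence. Lemma 3.4 now gives $x^k\to z$ and the second alternative in (3.7). The rest of the proof is unchanged.

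## A Appendix

For completeness we recall from [Kiw94, §2] why Step 3 can always be executed under Assumption 2.2. This shows that runs of the algorithm exist. It plays no part in their analysis.

We use the following facts about a closed proper strictly convex function $f$ and its conjugate $f^*$ [Roc70, Thms 23.5, 25.5, 26.1, 26.3 and Lemma 26.2]. The set $G=\operatorname{im}\partial f$ is open and convex. On $G$, the function $f^*$ is continuously differentiable, with $\nabla f^*=(\partial f)^{-1}$. Along a segment from a point of $G$ to a boundary point of $G$, the derivative of $f^*$ tends to $+\infty$.

Let $i=i_k$ and $T=\{t:p^k+te^i\in Q\}$, an open interval containing $0$. Since $q(p)=-f^*(-A^Tp)-\langle p,b\rangle$, the concave function $\varphi(t)=q(p^k+te^i)$ has the continuous derivative $\varphi'(t)=r_i(x(p^k+te^i))$ on $T$, with $\varphi'(0)=u_k$. Moreover, $\varphi'$ tends to $-\infty$ at a finite right endpoint of $T$, and to $+\infty$ at a finite left endpoint.

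Move $t$ from $0$ in the direction of the sign of $u_k$. Stop as soon as $\varphi'(t)=\theta u_k$ or, if $u_k<0$, as soon as $t=-p_i^k$. Until then $\varphi'(t)/u_k>\theta$, so $t$ cannot approach a finite endpoint of $T$. Nor can $t$ tend to $+\infty$, since $\varphi(t)\ge\varphi(0)+\theta u_kt$ would contradict weak duality. Thus we stop at some $t_k\in T$. By concavity, $0\le\omega_k\le\omega_{\min}$ there, so the step is regular or truncated, and (2.1) imposes no condition.

## References

[BBC03] D. Butnariu, C. Byrne and Y. Censor, Redundant axioms in the definition of Bregman functions, *J. Convex Anal.* 10 (2003), 245–254.

[BHT87] D. P. Bertsekas, P. A. Hosein and P. Tseng, Relaxation methods for network flow problems with convex arc costs, *SIAM J. Control Optim.* 25 (1987), 1219–1243.

[Bre67] L. M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Comput. Math. Math. Phys.* 7(3) (1967), 200–217.

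[CeL81] Y. Censor and A. Lent, An iterative row-action method for interval convex programming, *J. Optim. Theory Appl.* 34 (1981), 321–353.

[Hil57] C. Hildreth, A quadratic programming procedure, *Naval Res. Logist. Quart.* 4 (1957), 79–85.

[IDP90] A. N. Iusem and A. R. De Pierro, On the convergence properties of Hildreth's quadratic programming algorithm, *Math. Programming* 47 (1990), 37–51.

[Kiw94] K. C. Kiwiel, *Free-steering relaxation methods for problems with strictly convex costs and linear constraints*, Working Paper WP-94-089, IIASA, Laxenburg, 1994. Journal version: *Math. Oper. Res.* 22 (1997), 326–349. Our statement numbers and comparisons refer to the working paper.

[Pau23] E. Pauwels, On the nature of Bregman functions, arXiv:2302.02689, 2023.

[Roc70] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[SoS00] M. V. Solodov and B. F. Svaiter, An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions, *Math. Oper. Res.* 25 (2000), 214–230.

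[TsB91] P. Tseng and D. P. Bertsekas, Relaxation methods for problems with strictly convex costs and linear constraints, *Math. Oper. Res.* 16 (1991), 462–481.
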